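# Aggregation on Loopy Networks: When a Few Bits per Link Give Exponentially Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A test based on $n$ independent observations can have error $e^{-\Omega(n)}$. This rate may be lost when the observations sit at the nodes of a sparse network and must reach a root through short messages. Kanoria and Montanari (2011) asked which networks preserve it, and left networks with cycles open. We give positive and negative answers for broad classes of such networks. If every set $S$ of at most half the nodes has $\Omega(|S|^\alpha)$ outgoing edges, for any fixed $\alpha>0$, then constantly many bits per link, counted over all rounds, come arbitrarily close to the centralized error exponent. Conversely, with bounded degree and constantly many bits per link, exponential decay requires treewidth $\Omega(\log\log n)$, however many rounds are used. This order is attained with one bit per node. On a $p\times q$ grid with $p\le q$, the number of bits needed is $\Theta(1+(\log n)/p)$.

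## 1. Introduction

Many systems must reach one decision from evidence that is scattered across their parts. In sensor networks, weak measurements travel over low-rate links to a fusion center. In social learning, agents see the actions of their neighbors but not the signals behind them. In graph machine learning, a growing neighborhood is compressed into messages of fixed size, a difficulty known as *oversquashing* (Alon & Yahav, 2021).

Hypothesis testing makes the statistical cost of this compression precise. Each of $n$ nodes sees a noisy signal about a hidden bit, and a root must recover the bit. With all signals in hand, the root errs with probability $e^{-\Omega(n)}$. Kanoria & Montanari (2011) asked on which networks this remains possible with a finite message alphabet. They called the question "wide open", particularly for sparse networks. They proved negative results for regular trees and listed loopy graphs among the cases left to study.

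Cycles change both sides of the problem. They offer parallel routes, but a node of bounded degree still sees only constantly many bits, so it can never hold a large count. They also make incoming messages dependent, which breaks the recursions used on trees.

This work addresses both obstacles. For upper bounds, we never store a count in one place: each binary digit is processed on its own random tree, and the carries keep moving through the network. For lower bounds, we associate with any protocol a family of statistics that is subadditive even in the presence of cycles and feedback.

We prove four results.

1. Any polynomial amount of expansion gives a nearly optimal error exponent with constantly many bits per link (Theorem 3.1).
2. With bounded degree and bounded communication per link, treewidth $o(\log\log n)$ rules out exponential decay (Theorem 3.2).
3. Treewidth $O(\log\log n)$ can be enough (Theorem 3.3).
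4. For rectangular grids, the number of bits needed is determined up to a constant factor (Theorem 3.4).

The last three results hold in the original model of Kanoria and Montanari, where each node speaks once. The first allows more rounds, and we show that it is false without them.

## 2. Related Work

**Detection on trees.** The error decays exponentially on trees of bounded height (Tay et al., 2009), and subexponentially on a path with one-bit messages (Tay et al., 2008). The closest work to ours is Kanoria & Montanari (2011). They prove subexponential decay on regular trees for one-bit messages, and for larger alphabets when all internal nodes share one irreducible rule. Their one-bit proof tracks the product of the two error exponents, which our area potential extends. They also use rounded averages as messages, as we do in Theorem 3.3. Zhang et al. (2012) analyze further schemes on trees.

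**Bottlenecks in message passing.** Jain et al. (2019) show that finite alphabets shift the reconstruction threshold for broadcasting on trees. Loukas (2020) derives depth and width bounds for graph neural networks from distributed computing. Neither studies error exponents.

**Tools.** Counting with full adders is classical (Wallace, 1964; Muller & Preparata, 1975). We combine it with a tree-packing theorem of Kriesell (2003). The lower bound uses the cut-and-paste property of transcripts (Yao, 1979) and decompositions that balance size and boundary together (Bhatt & Leighton, 1984). Lemma B.2 uses the ordering of Sidney (1975) and is related to the Minkowski inequality for coconvex bodies (Khovanskii & Timorin, 2014).

Unlike the detection results above, our bounds cover networks with cycles and protocols with feedback.

## 3. Aggregation with Bounded Load

**Definitions.** A network is a connected graph $G=(V,E)$ with $n$ nodes and a root. We write $\partial S$ for the set of edges leaving $S\subseteq V$.

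A hidden bit $\sigma$ is uniform. Given $\sigma$, the nodes observe independent symbols $x_v\sim P_\sigma$ from a finite set $\mathcal X$. We assume $P_0\ne P_1$, and $P_\sigma(x)\ge e^{-L}$ for all $\sigma$ and $x$, where $L\ge1$. Logarithms are natural unless a base is shown.

A *protocol* is a fixed finite list of one-bit transmissions along edges. Each bit is an arbitrary function of the sender's observation and the bits it has already received. The root then guesses $\sigma$, with error probability $P_{\rm err}$. The *load* is the largest total number of bits sent over one edge, in both directions. Randomness independent of the data can be fixed without increasing $P_{\rm err}$, so we consider deterministic protocols.

A *sweep* is the schedule of Kanoria and Montanari. Each node broadcasts one symbol, in decreasing order of distance from the root, and nodes at equal distance speak simultaneously. Only transmissions toward the root matter, so a sweep with $B$-bit symbols is a protocol of load at most $B$.

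A sequence of networks and protocols has *exponential decay* if $P_{\rm err}\le e^{-cn}$ for some $c>0$ and all large $n$. Without communication constraints, the optimal exponent is the Chernoff information
$$C^*=-\min_{0\le s\le1}\log\sum_xP_0(x)^{1-s}P_1(x)^s .$$

**Expanding networks.** For $a>0$ and $0<\alpha\le1$, call $G$ *$(a,\alpha)$-expanding* if
$$|\partial S|\ge a\,\min(|S|,\,n-|S|)^\alpha\qquad\text{for all }S\subseteq V .$$
No bound on the degrees is assumed.

**Theorem 3.1.** *Let $G$ be $(a,\alpha)$-expanding and $0<\varepsilon\le1/2$. There is a constant $C$, depending only on $a$ and $\alpha$, for which the following hold.*

*(i) Some protocol of load at most $C\log(1/\varepsilon)$ lets the root compute $\sum_vy_v$ to within $\varepsilon n$, for every assignment of bits $y_v$ to the nodes.*

*(ii) Some protocol of load at most $C|\mathcal X|\log(1/\varepsilon)$ achieves*
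$$P_{\rm err}\le\exp\big(-(C^*-\varepsilon L|\mathcal X|)\,n\big).$$

*Proof.* See Appendix A. ∎

The protocol handles the bits of weight $2^j$ on a tree $T_j$. There are about $\log_2 n$ such trees, and an edge can serve only constantly many. Expansion lets us choose $T_j$ so that a given edge is used with probability exponentially small in $j$. We then cut the trees wherever they still overlap too much. Each cut loses $O(2^j)$ from the count, and cuts are rare enough for these losses to be summable.

**Networks of small treewidth.** The next bound holds for any number of rounds and any local rules.

**Theorem 3.2.** *Let $G$ have maximum degree $\Delta$ and treewidth $w$. Every protocol of load at most $B$, where $B\ge1$, satisfies*
$$P_{\rm err}\ge\tfrac12\exp\big(-3L\,n^{1-\gamma}\big),\qquad \gamma=\tfrac1{20}\,2^{-36B\Delta(w+1)} .$$
*In particular, exponential decay requires $B\Delta(w+1)=\Omega(\log\log n)$.*

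*Proof.* See Appendix B. ∎

The doubly logarithmic order cannot be improved.

**Theorem 3.3.** *There are arbitrarily large networks of maximum degree at most $5$ and treewidth $O(\log\log n)$ on which a one-bit sweep has exponential decay.*

*Proof.* See Appendix C. ∎

**Grids.** Rectangular grids interpolate between a path and an expanding network, and for them the bounds match.

**Theorem 3.4.** *Consider $p\times q$ grids with $p\le q$ and $n=pq$, rooted at a corner. A sweep with symbols of $O(1+(\log n)/p)$ bits has exponential decay. Conversely, every protocol of load at most $B$, where $B\ge1$, satisfies*
$$P_{\rm err}\ge\tfrac12\exp\big(-6L\,4^{Bp}\,n^{3/4}\big).$$
*Hence exponential decay requires $B=\Omega(1+(\log n)/p)$.*

*Proof.* See Appendix C. ∎

### 3.1 Computational Considerations

Exact summation along a spanning tree has load $O(\log n)$. Theorem 3.1 removes the dependence on $n$, at the price of an additive error $\varepsilon n$. That error is bounded on every input, which matters here: a counter that failed with inverse-polynomial probability would destroy the exponent.

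For fixed $\varepsilon$, the protocol makes $O(n\log n)$ transmissions. Its schedule depends on the graph and not on the data, so no information is carried by timing or silence.

## 4. Results for Specific Networks

### 4.1 Lattices and Random Graphs

Cubes in $\mathbb Z^d$ with $d\ge2$ are expanding with $\alpha=1-1/d$ (Bollobás & Leader, 1991). Random regular graphs of fixed degree at least three are expanding with $\alpha=1$, with high probability (Bollobás, 1988). On these networks, Theorem 3.1 gives exponent $C^*-O(2^{-cB})$ at load $B$, for some $c>0$.

For exponential decay alone, an expanding subgraph on $\Omega(n)$ nodes suffices. We run the test there and forward the decision to the root. For fixed $d>1$, the random graph $G(n,d/n)$ contains an expander on $\Omega(n)$ nodes with high probability (Krivelevich, 2018). Its giant component therefore admits exponential decay at constant load.

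The ball of radius $t$ in $\mathbb Z^2$ contains a square grid of $\Omega(t^2)$ nodes with a corner at the center. By Theorem 3.4, a single sweep over a fixed alphabet achieves error $e^{-\Omega(t^2)}$. This answers the question of Kanoria and Montanari affirmatively for the square lattice, in their own model.

### 4.2 A Dichotomy for Minor-Closed Classes

**Corollary 4.1.** *A minor-closed class contains a growing sequence of bounded-degree networks with exponential decay at bounded load if and only if its treewidth is unbounded. In that case a sweep suffices.*

*Proof.* Theorem 3.2 excludes bounded treewidth. A minor-closed class of unbounded treewidth contains all square grids (Robertson & Seymour, 1986), so Theorem 3.4 applies. ∎

### 4.3 On the Role of Additional Rounds

Theorem 3.1 fails for sweeps. Take a complete binary tree and join its leaves by a $3$-regular expander.

This graph is expanding with $\alpha=1$. A set with $i$ internal nodes and $l$ leaves has at least $2i-(i+l)=i-l$ outgoing tree edges. This settles every cut in which leaves make up at most a third of one side. In all other cuts, the expander supplies the required edges.

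A sweep cannot use the edges between leaves, because all leaves speak simultaneously. It is therefore a protocol on the tree, and Theorem 3.2 makes its error subexponential for every fixed alphabet. With more rounds and constant load, the same network approaches the exponent $C^*$.

## 5. Conclusions

Bounded degrees and short messages do not by themselves prevent exponentially small error. Polynomial expansion is enough to preserve almost the whole centralized exponent. The least treewidth that permits exponential decay has order $\log\log n$, and on grids the threshold width has order $\log n$.

We do not characterize all networks. Thin grids show that boundaries of size $o(\log|S|)$ are not enough, while boundaries of size $|S|^\alpha$ are. The range in between remains open, as does a general criterion for sweeps.

## Impact Statement

These results concern an idealized model with independent observations, noiseless links and a known graph. They show which protocols exist and make no claim that training would find them.

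## A. Counting on Expanding Networks

We prove Theorem 3.1 using one published result.

**Theorem A.1** (Kriesell, 2003). *Let $\mathcal T$ be a set of vertices in a multigraph whose other vertices all have even degree. If every cut separating two vertices of $\mathcal T$ has at least $2k$ edges, then there are $k$ edge-disjoint trees, each containing $\mathcal T$.*

Below, $C_1,C_2,C_3\ge1$ depend only on $a$ and $\alpha$.

**Tokens and segments.** Assume $n\ge2$ and fix a spanning tree $R$. Let $\omega(0),\dots,\omega(N-1)$ be the closed walk around $R$, where $N=2(n-1)$ and indices are taken modulo $N$. *Step* $s$ joins $\omega(s)$ to $\omega(s+1)$, and each edge of $R$ occurs as exactly two steps. For each node $v$, choose one position $t$ with $\omega(t)=v$. These $n$ positions are the *tokens*, and they form the set $Q_0$.

Let $J$ be the largest integer with $2^J\le\varepsilon n/6$, or $J=0$ if $\varepsilon n<6$. Let $j_0$ be an integer to be chosen later. Set
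$$\ell_j=\begin{cases}0,&j<j_0,\\ \lceil2^{j/4}\rceil,&j\ge j_0,\end{cases}\qquad d_j=\sum_{i<j}\ell_i .$$

At level $j$, token $t$ is held by the node $\omega(t+d_j)$. Its *segment* $I_j(t)$ consists of the steps $t+d_j,\dots,t+d_{j+1}-1$. Since $d_J<2^J\le N$, the segments of one token at different levels have no step in common.

**Random trees.** For $j=0,\dots,J-1$, we construct a tree $T_j$ containing the holders of all tokens in $Q_j$, and then a set $Q_{j+1}\subseteq Q_j$. For $j<j_0$, take $T_j=R$.

For $j\ge j_0$, let $\Gamma_j$ be the subgraph formed by the segments $I_j(t)$ with $t\in Q_j$. Contract each component of $\Gamma_j$ to a terminal. Each component has at least $\ell_j/2$ nodes, so every cut separating two terminals has at least
$$k_j=\lceil a(\ell_j/2)^\alpha\rceil$$
edges.

Double all edges and apply Theorem A.1. This gives $k_j$ trees containing the terminals, and each original edge lies in at most two of them. Choose one uniformly, and let $F_j\subseteq E$ be its edge set. If there is only one terminal, take $F_j=\emptyset$. For every edge $e$,
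$$\Pr(e\in F_j\mid\text{earlier choices})\le\frac2{k_j}\le\frac4a\,2^{-\alpha j/4}.\tag{1}$$
Let $T_j$ be a spanning tree of the connected graph $\Gamma_j\cup F_j$.

At every level, list the tokens of $Q_j$ in a depth-first order of their holders in $T_j$. Join consecutive holders by their path in $T_j$, called a *wire*. Each edge of $T_j$ lies on at most two wires.

Pair the first token with the second, the third with the fourth, and so on. Form $Q_{j+1}$ by choosing one token from each pair, uniformly and independently. An unpaired token is dropped. Thus $|Q_J|\le n/2^J\le12/\varepsilon$.

Given all earlier choices, a token survives a level with probability at most $1/2$. Two distinct tokens both survive with probability at most $1/4$. Hence
$$\Pr(t\in Q_j,\ t'\in Q_i)\le2^{-j-i}\qquad(t\ne t',\ j\le i).\tag{2}$$

**The computation.** At level $j$, each token of $Q_j$ carries a bit of weight $2^j$. At level $0$ these bits are the inputs.

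A register starts at $0$ and travels along the wires. Each token adds its bit to the register. A token in $Q_{j+1}$ then checks whether the register is at least $2$. If so, it subtracts $2$ and takes $1$ as its new bit. Otherwise its new bit is $0$.

By induction, the register is at most $2$ after each pair and at most $3$ on every wire. Each wire therefore carries two bits. The final value of the register is discarded. Each surviving token then *moves* its new bit along $I_j(t)$ to its next holder.

The bits of $Q_J$ are finally summed exactly along $R$, and the root multiplies the sum by $2^J$.

**Removing overloads.** Put $r=\lceil8/\alpha\rceil$. For $j_0\le j<J$, we define two kinds of conflict.

- A *collision at level $j$* is a pair $(t,s)$, with $t\in Q_j$ and $s\in I_j(t)$, such that $s\in I_i(t')$ for some $j\le i<J$ and some $t'\in Q_i\setminus\{t\}$.
- An edge of $F_j$ is *crowded at level $j$* if it lies in $F_i$ for at least $r$ levels $i>j$.

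Let $X_j$ and $Y_j$ count the collisions and the crowded edges at level $j$.

Cancel each wire of level $j$ that uses an edge crowded at that level, or the edge of a step in a collision at that level. The register on a cancelled wire is discarded, and the next holder restarts from $0$. Also cancel the level-$j$ move of each token that has a collision at level $j$. Its next holder uses the bit $0$.

**The load.** Fix an edge $e$. Among levels $j\ge j_0$, it is an uncrowded edge of $F_j$ at most $r$ times.

Suppose instead that $e\in\Gamma_j$ and that $e$ carries a remaining wire of level $j$. Then some step of $e$ lies in a segment of level $j$ and in no segment of a higher level. Since $e$ has at most two steps, this happens for at most two levels.

Each step carries at most one remaining move. Indeed, if two moves share a step, then the one of lower or equal level has a collision.

The load is therefore at most
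$$4j_0+4(r+2)+2+\lceil\log_2(12/\varepsilon+1)\rceil.\tag{3}$$

**The loss.** Total weight is conserved except when something is discarded. At level $j$, the final register and each cancelled wire lose at most $3\cdot2^j$. Each cancelled move loses at most $2\cdot2^j$. Thus, for every input, the output falls short of $\sum_vy_v$ by at most
$$D=\frac{\varepsilon n}2+\sum_{j_0\le j<J}2^j\,(8X_j+6Y_j).$$
The quantity $D$ does not depend on the input.

A given step lies in $I_i(t')$ for at most $\ell_i$ positions $t'$. By (2) and the bound $\ell_i\le2\cdot2^{i/4}$,
$$\mathbb E X_j\le n\,\ell_j2^{-j}\sum_{i\ge j}\ell_i2^{-i}\le10\,n\,2^{-3j/2}.$$

Next, $|F_j|\le n$. Condition on the choices up to $F_j$, take a union bound over sets of $r$ later levels, and apply (1) successively. This gives
$$\mathbb E Y_j\le n\Big(\sum_{i>j}\frac2{k_i}\Big)^r\le n\big(C_12^{-\alpha j/4}\big)^r\le C_2\,n\,2^{-2j}.$$

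It follows that $\mathbb ED\le\varepsilon n/2+C_3n2^{-j_0/2}$. Take $j_0=\lceil2\log_2(2C_3/\varepsilon)\rceil$ and fix an outcome with $D\le\varepsilon n$. Together with (3), this proves part (i).

**The test.** Run the protocol once for each symbol of $\mathcal X$ to estimate how often it occurs. The root then knows
$$\Lambda=\sum_v\log\frac{P_1(x_v)}{P_0(x_v)}$$
to within $\delta n$, where $\delta=\varepsilon L|\mathcal X|$. It decides $1$ when its estimate is nonnegative.

Let $s$ attain the minimum in the definition of $C^*$. Markov's inequality, applied to $e^{s\Lambda}$ and to $e^{-(1-s)\Lambda}$, gives
$$P_0(\Lambda\ge-\delta n)\le e^{(s\delta-C^*)n},\qquad P_1(\Lambda\le\delta n)\le e^{((1-s)\delta-C^*)n}.$$
This proves part (ii). ∎

## B. The Lower Bound

Fix a protocol of load at most $B$ and an integer $K\ge1$. Put $m=2^{BK}$ and $b=\log m$. Call $U\subseteq V$ *narrow* if $|\partial U|\le K$. We also write $P_\sigma$ for the product law on $\mathcal X^U$.

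A *staircase* is a nonincreasing, right-continuous, piecewise constant function $h:[0,\infty)\to[0,\infty)$ that has at most $m$ jumps and is eventually zero. For two staircases, define
$$(h_1\square h_2)(\theta)=\inf\{h_1(\theta_1)+h_2(\theta_2):\ \theta_1,\theta_2\ge0,\ \theta_1+\theta_2=\theta\}.$$

**From transcripts to staircases.** Let $U$ be narrow. There are at most $m$ assignments $\tau$ of values to the transmissions on $\partial U$. Let $R_U(\tau)$ be the set of $x\in\mathcal X^U$ for which $\tau$ extends to all transmissions on edges touching $U$ in such a way that:

- every node of $U$ obeys its rules, and
- the root, if it lies in $U$, decides $0$.

Define
$$z_U(x)=\max\big(\{0\}\cup\{-\log P_1(R_U(\tau)):x\in R_U(\tau)\}\big),$$
$$h_U(\theta)=-\log P_0(z_U\le\theta+b),\qquad A_U=\int_0^\infty h_U(\theta)\,d\theta .$$
The statistic $z_U$ depends only on the observations in $U$, even though the actual transcript on $\partial U$ need not.

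**Lemma B.1.** *Let $U$ be narrow.*

*(a) The function $h_U$ is a staircase, $h_U\le L|U|$, and $A_U\le L^2|U|^2$.*

*(b) If $U$ is the disjoint union of narrow sets $U_1$ and $U_2$, then $A_U\le\int h_{U_1}\square h_{U_2}+bL|U|$.*

*(c) We have $-\log(2P_{\rm err})\le b+\sqrt{A_V}$.*

*Proof.* (a) The event $\{z_U>b\}$ is a union of at most $m$ sets, each of $P_1$-probability less than $1/m$. Some $x$ therefore has $z_U(x)\le b$. Since $P_0(x)\ge e^{-L|U|}$, we get $h_U\le L|U|$. Also, $z_U$ takes at most $m$ positive values. None exceeds $L|U|$, because a nonempty set has $P_1$-probability at least $e^{-L|U|}$. The remaining claims follow.

(b) Suppose $x=(x_1,x_2)\in R_U(\tau)$. Restrict a witnessing assignment to $\partial U_1$ and $\partial U_2$, obtaining $\tau_1$ and $\tau_2$. Then $x_i\in R_{U_i}(\tau_i)$.

The assignments $\tau_1,\tau_2$ agree on the edges between $U_1$ and $U_2$, and they agree with $\tau$ on $\partial U$. Any two witnesses for them can therefore be glued, which shows
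$$R_{U_1}(\tau_1)\times R_{U_2}(\tau_2)\subseteq R_U(\tau).$$
Taking $P_1$-probabilities gives $z_U(x)\le z_{U_1}(x_1)+z_{U_2}(x_2)$. This also holds when $x$ lies in no $R_U(\tau)$.

Independence under $P_0$ now yields
$$h_U(\theta_1+\theta_2+b)\le h_{U_1}(\theta_1)+h_{U_2}(\theta_2).$$
This bounds the integral of $h_U$ over $[b,\infty)$. Part (a) bounds it over $[0,b]$.

(c) The claim is trivial if the decision is constant. Otherwise let $\beta_\sigma>0$ be the error probability under $P_\sigma$. By induction along the list of transmissions, the true run is the only assignment obeyed by all nodes. So $R_V$ is the set of inputs with decision $0$, and
$$A_V=\log(1/\beta_0)\,\big(\log(1/\beta_1)-b\big)_+ .$$
One of the two factors is at most $\sqrt{A_V}$. The claim follows from $2P_{\rm err}=\beta_0+\beta_1$. ∎

**Combining two staircases.** The limit on the number of jumps forces a loss of area.

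**Lemma B.2.** *If the staircases $h_1,h_2$ have integrals $A_1,A_2$, then*
$$\int h_1\square h_2\le A_1+A_2+\Big(2-\frac1m\Big)\sqrt{A_1A_2},\tag{4}$$
$$\int h_1\square h_2\le A_1+(m+1)A_2 .\tag{5}$$

*Proof.* On an interval where $h_1$ is constant, with left endpoint $\theta_0$, we have $(h_1\square h_2)(\theta)\le h_1(\theta)+h_2(\theta-\theta_0)$. There are at most $m+1$ such intervals, which gives (5).

For (4), we may assume that both staircases are nonzero. Consider one staircase $h$ with integral $A$. Its *corners* are the points $(\theta,h(\theta))$ at which $\theta$ is $0$ or a jump.

The vertices of the lower convex hull of the corners cut $h$ into pieces. Let piece $i$ have width $\lambda_i>0$, total drop $\delta_i>0$ and $m_i$ jumps. Let $\xi_i$ be the area between the piece and its chord. By convexity, the ratios $\lambda_i/\delta_i$ increase with $i$. Set
$$f(u)=\sum_i\delta_i\,\mathbf 1[0\le u<\lambda_i/\delta_i].$$
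With $\|\cdot\|$ the $L^2$ norm,
$$A=\sum_i\xi_i+\frac12\sum_i\lambda_i\delta_i+\sum_{i<j}\lambda_i\delta_j=\sum_i\xi_i+\frac12\|f\|^2 .\tag{6}$$

Each of the $m_i$ flat steps of piece $i$ starts on or above the chord. A step of width $u$ thus contributes at least $\delta_iu^2/(2\lambda_i)$ to $\xi_i$. By Cauchy–Schwarz, $\xi_i\ge\lambda_i\delta_i/(2m_i)$. Since $\sum_im_i\le m$,
$$\|f\|\le\sum_i\sqrt{\lambda_i\delta_i}\le\sum_i\sqrt{2m_i\xi_i}\le\Big(2m\sum_i\xi_i\Big)^{1/2}.$$
Combining this with (6) gives
$$\|f\|^2\le\frac{2m}{m+1}A\le\Big(2-\frac1m\Big)A .\tag{7}$$

Let $f_1,f_2$ be these functions for $h_1,h_2$. Merge the two lists of pieces in increasing order of width over drop. Concatenate the pieces into a step function $g$ that descends from $h_1(0)+h_2(0)$ to zero.

Every corner of $g$ is the sum of a corner of $h_1$ and a corner of $h_2$. Since $h_1\square h_2$ is nonincreasing, we have $g\ge h_1\square h_2$. The calculation in (6) applies to the merged list, so
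$$\int g=A_1+A_2+\langle f_1,f_2\rangle .$$
Cauchy–Schwarz and (7) give (4). ∎

**Splitting the network.** For the rest of this appendix, let $K=36\Delta(w+1)$.

**Lemma B.3.** *Every narrow set $U$ with $|U|\ge6$ splits into two narrow sets, each of size at least $|U|/3$.*

*Proof.* For any nonnegative node weights on $G[U]$, we can delete at most $6(w+1)$ nodes so that each component has at most a sixth of the total weight. To see this, root a tree decomposition. Choose a lowest bag whose subtree covers remaining nodes that weigh more than a sixth of the original total. Delete the nodes of this bag, set aside the other nodes below it, and repeat. This happens fewer than six times.

Apply this to two weights: the constant $1$, and the number $\mu(v)$ of edges from $v$ to $V\setminus U$. Let $Z$ be the union of the deleted sets, so $|Z|\le12(w+1)$. Call the components of $G[U]-Z$ and the single nodes of $Z$ *parts*. Each part has size at most $|U|/6$ and $\mu$-weight at most $K/6$.

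The fractional selections of parts that halve both weights form a nonempty polytope. A vertex of this polytope has at most two fractional coordinates. Round them to the nearest integer. Each resulting side has size at least $|U|/3$ and $\mu$-weight at most $2K/3$.

Every edge between the two sides touches $Z$, so there are at most $12\Delta(w+1)=K/3$ such edges. Both sides are therefore narrow. ∎

**Proof of Theorem 3.2.** Here $\gamma=1/(20m)$. We show by induction on $u=|U|$ that every narrow set satisfies
$$A_U\le3L^2u^{2-2\gamma}.\tag{8}$$

If $u\le(2m)^4$, then $u^{2\gamma}\le(2m)^{0.4/m}\le2^{0.4}$. Lemma B.1(a) gives (8) in this case.

Otherwise, split $U$ by Lemma B.3 into sets of sizes $u_1,u_2\ge u/3$. The induction hypothesis gives $A_{U_i}\le3L^2\,9^\gamma u^{-2\gamma}u_i^2$, and we have $u_1u_2\ge2u^2/9$. By Lemma B.1(b) and (4),
$$A_U\le3L^2u^{2-2\gamma}\cdot9^\gamma\Big(1-\frac2{9m}\Big)+bLu .$$
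Since $9^\gamma\le e^{1/(9m)}$,
$$9^\gamma\Big(1-\frac2{9m}\Big)\le e^{-1/(9m)}\le1-\frac1{10m}.$$
Moreover, $u^{1-2\gamma}\ge\sqrt u>4m^2$ and $b\le m$. Hence $bLu\le3L^2u^{2-2\gamma}/(10m)$, which proves (8).

If $n>(2m)^4$, then $b\le n^{1-\gamma}$. Lemma B.1(c) and (8) give $-\log(2P_{\rm err})\le3Ln^{1-\gamma}$.

If $n\le(2m)^4$, note that any fixed input is misclassified under one of the two hypotheses. Hence $-\log(2P_{\rm err})\le Ln\le3Ln^{1-\gamma}$.

Finally, exponential decay forces $n^\gamma=O(1)$, and so $m=\Omega(\log n)$. Taking logarithms gives the last claim. ∎

## C. Matching Bounds for Sweeps

Let $y_v=\mathbf 1[P_1(x_v)>P_0(x_v)]$. Its means under the two hypotheses satisfy $\mu_0<\mu_1$. Put $\eta=(\mu_1-\mu_0)/4$.

Suppose a protocol estimates the sum of $M$ fixed bits $y_v$ to within $\eta M$, and compares the estimate with $M(\mu_0+\mu_1)/2$. By Hoeffding's inequality, its error is at most $e^{-2\eta^2M}$. Both constructions below do this with $M=\Omega(n)$.

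**Proof of Theorem 3.3.** Place $M=2^t$ input bits at the leaves of a complete binary tree. At height $j\ge1$, average the values of the two children and round down to $g_j=\lceil\log_2(2j^2/\eta)\rceil$ fractional bits. The value at the top differs from the true average by at most $\sum_j\eta/(2j^2)<\eta$.

Replace each tree node at height $j$ by a ripple-carry adder. Lay it out in $O(g_j)$ layers of $O(g_j)$ one-bit gates, with fan-in at most $3$ and fan-out at most $2$. Identity gates carry waiting bits from one layer to the next. Use the same layout for all adders of a given height, and place a comparator of the same form on top.

Delete the gates that have no directed path to the output. Every input keeps such a path, through the carries. Regard the inputs and gates as the nodes of a network rooted at the output, in which gates ignore their own observations.

Edges join consecutive layers, and every node has a directed path to the root. The layers are therefore the distance classes, and a one-bit sweep evaluates the circuit. The degree is at most $5$, and
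$$2^t\le n\le2^t+\sum_{j=1}^t2^{t-j}\,O(g_j^2)=O(2^t).$$

Pairs of consecutive layers within one adder or the comparator, with its inputs counted as the first layer, form the bags of a tree decomposition. Its width is $O(g_t)=O(\log\log n)$. ∎

**Proof of Theorem 3.4: construction.** Draw the grid with $p$ rows and the root at the bottom right. In a sweep, each node hears its upper and left neighbors. We define *bands* of consecutive rows recursively.

A band of rank $0$ is one row, which emits its bit $y_v$ in every column. A band of rank $i\ge1$ consists of two bands of rank $i-1$, followed by one *counter row*. It has $2^{i+1}-1$ rows, of which $2^i$ supply inputs.

The bits emitted by the two sub-bands travel straight down to the counter row. There they are added to a register that starts at $0$ and moves to the right. In each column $c\equiv2^{i-1}\pmod{2^i}$, the counter row emits one bit. It emits $1$ and subtracts $4$ if the register is at least $4$, and it emits $0$ otherwise. A bit of rank $i$ thus has weight $4^i$.

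At most four bits arrive between consecutive emissions, so the register never exceeds $7$. In any column, only rank $0$ and one positive rank emit. Each of these puts at most two bits on a vertical edge. The bands therefore need only symbols of constant size.

At the top of the grid, place one band of the largest rank $I\ge0$ with $2^I\le\eta p/4$. If there is no such rank, take $I=0$. The band has $M=2^Iq\ge\eta n/8$ inputs. Nothing is lost when $I=0$. Otherwise the registers abandoned in the last column have total weight at most
$$\sum_{i=1}^I2^{I-i}\cdot7\cdot4^{i-1}\le4\cdot4^I\le\eta M .$$

The band emits at most $q$ bits, which we count exactly. Its last row and the rows below it number at least $p/2$. Each of these rows holds one digit of the count, with $\lceil2\log_2(q+1)/p\rceil$ bits per digit and the least significant digit on top. Digits move to the right and carries move down.

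In the last column, one more bit moves down and compares the count with the threshold, digit by digit. The root obtains the result, and all symbols have $O(1+(\log n)/p)$ bits.

**Proof of Theorem 3.4: lower bound.** Order the nodes column by column. Every interval in this order has at most $2p+2\le4p$ outgoing edges. We may therefore apply Lemmas B.1 and B.2 with $K=4p$ and $m=2^{4Bp}$.

Let $k=\lceil\sqrt n\,\rceil$. Divide the order into at most $k$ intervals of size at most $k$, and append them one at a time. Lemma B.1(a), Lemma B.1(b) and (5) give
$$A_V\le k\big((m+1)L^2k^2+bLn\big)\le18\,mL^2n^{3/2}.$$
Since $b\le\sqrt m$, Lemma B.1(c) yields
$$-\log(2P_{\rm err})\le6L\sqrt m\,n^{3/4}=6L\,4^{Bp}n^{3/4}.$$

Exponential decay therefore forces $Bp\ge\frac18\log_2n-O(1)$. It also forces $B\ge1$, since with no communication the error does not tend to zero. ∎
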